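# The Number of Squared Neurons Needed for Simultaneous Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that mix the ReLU function with its square can approximate smooth functions in $\mathcal W^{n,p}([0,1]^d)$ for $n\ge2$, which ReLU networks cannot do. We ask how many neurons have to be squared. For $n=2$ and $p<\infty$ the answer is exactly $d$. For fixed $n$ it has order $d^{\lceil n/2\rceil}$, for fixed $d$ it has order $n^{d/2}$, and in general it is $\binom{n+d}{d}^{1/2}$ up to a polynomial factor. Below the threshold, no width or depth gives convergence. With a number of squared neurons of the stated order, networks of width $\mathcal O(N)$ and depth $\mathcal O(L)$ approximate $f\in C^s([0,1]^d)$ in $\mathcal W^{n,\infty}$ at the rate $(N^2L^2\log N)^{-(s-n)/d}$, for every $s>n$.

## 1. Introduction

Neural network solvers for partial differential equations minimize losses that contain derivatives of the network. The approximation part of their error is therefore measured in a Sobolev norm $\mathcal W^{n,p}$. ReLU networks are adequate for $n=1$ [2], but they are piecewise linear and fail for $n\ge 2$. For this case Hon and Yang [1] use $\sigma_2$-NNs, in which each neuron applies either the ReLU function or its square. For $f\in C^s([0,1]^d)$ they state the rate $(NL)^{-2(s-n)/d}$ in $\mathcal W^{n,p}$, $p<\infty$, with width $\mathcal O(N\log N)$ and depth $\mathcal O(L\log L)$.

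All the curvature of such a network comes from its squared neurons, and we ask how many are needed. Let $\kappa_p(d,n)$ be the least $k$ such that every $f\in C^\infty([0,1]^d)$ is a $\mathcal W^{n,p}$-limit of $\sigma_2$-NNs with at most $k$ squared neurons. The width, the depth and the positions of these neurons are unrestricted. Our first result settles the second-order case.

**Theorem 1.1.** *For every $d\ge1$ and $p\in[1,\infty)$, we have $\kappa_p(d,2)=d$.*

For higher orders we determine the growth in each variable.

**Theorem 1.2.** *Let $n\ge2$, $d\ge1$, $p\in[1,\infty]$ and $D=\binom{n+d}{d}$. With positive constants depending only on their subscripts,*

1. $c_n\,d^{\lceil n/2\rceil}\le\kappa_p(d,n)\le C_n\,d^{\lceil n/2\rceil}$;
2. $c_d\,n^{d/2}\le\kappa_p(d,n)\le C_d\,n^{d/2}$;
3. $\sqrt{2D}-d-1\le\kappa_p(d,n)\le6(n+d)^4\sqrt D$.

Thus third- and fourth-order problems both require order $d^2$ squared neurons. The lower bounds in Theorem 1.1 and Theorem 1.2(1) remain true if each squared neuron is replaced by a neuron with an arbitrary piecewise smooth activation.

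Using so few squared neurons costs nothing in the rate.

**Theorem 1.3.** *Let $2\le n<s$ be integers, and let $f\in C^s([0,1]^d)$ satisfy $\|\partial^\alpha f\|_{L^\infty}\le1$ for $|\alpha|\le s$. Let $k$ be any of the three upper bounds in Theorem 1.2. For all integers $N\ge2$ and $L\ge1$, there is a $\sigma_2$-NN $\phi$ with width $CN$, depth $CL$ and at most $k$ squared neurons such that*
$$\|f-\phi\|_{\mathcal W^{j,\infty}([0,1]^d)}\le C\,(N^2L^2\log N)^{-(s-j)/d},\qquad j=0,\dots,n.$$
*Here $C$ depends only on $s$ and $d$.*

The construction in [1] spends a multiplication on every monomial of degree below $s$. It therefore uses at least $D$ squared neurons, and more as $s$ grows. The closest later work is that of Yang, Wu, Yang and Xiang [3], who confine the squares to the last $\mathcal O(\log L)$ layers. They still evaluate local polynomials of degree $s-1$, on $2^d$ shifted grids. Yang and He [4] obtain the rate of [1] for general activations. To our knowledge, the least number of squared neurons has not been studied. The rate in Theorem 1.3 is inherited from Nagler's uniform estimate for ReLU networks [5].

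The algebraic counterpart of our question is the number of nonscalar multiplications needed to evaluate one polynomial. It has order $\sqrt n$ for $d=1$ by Paterson and Stockmeyer [6], and is $\sqrt D$ up to a polynomial factor by Lovett [7]. We use their idea of splitting monomials into two factors, and the lower bound in Theorem 1.2(3) is the parameter count familiar from that subject. The additional difficulty here is that the same few neurons must serve an unbounded number of polynomial pieces, and these pieces must join with $n-1$ continuous derivatives. No trifling region can be discarded, because a single kink takes the network out of $\mathcal W^{2,1}$.

Section 2 collects notation and auxiliary results. The lower bounds are proved in Section 3.1, Theorem 1.1 in Sections 3.2 and 3.3, and Theorems 1.2 and 1.3 in Sections 3.4 and 3.5.

## 2. Preliminaries

### 2.1. Deep Neural Networks

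1. We write $\sigma(t)=\max\{0,t\}$. Every hidden neuron of a $\sigma_1$-NN applies $\sigma$. Each hidden neuron of a $\sigma_2$-NN applies $\sigma$ or $\sigma^2$, and is called *squared* in the second case. The width is the largest size of a hidden layer, and the depth is the number of hidden layers.

2. On a given closed cube $\Omega$, let $\mathcal N_k$ be the set of functions realized by $\sigma_2$-NNs with at most $k$ squared neurons.

3. CPWL means continuous and piecewise affine with finitely many pieces. Every CPWL function is realized by a $\sigma_1$-NN [8]. For $v\ge0$, put $\operatorname{clip}(u,v)=\max\{-v,\min\{u,v\}\}$.

4. If $|u|\le\Lambda$, then $u^2=\sigma(u+\Lambda)^2-2\Lambda u-\Lambda^2$. Every quantity computed on $\Omega$ is bounded. Hence a square costs one squared neuron, and a product $uv=\frac14((u+v)^2-(u-v)^2)$ costs two. Values are carried between layers by ReLU neurons.

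5. We say that $u$ is *PL in $g_1,\dots,g_r$ near $x$* if there is a CPWL function $\Gamma$ such that $u(y)=\Gamma(y,g_1(y),\dots,g_r(y))$ for all $y\in\Omega$ near $x$.

### 2.2. Sobolev Spaces

The space $\mathcal W^{n,p}(\Omega)$ consists of the functions whose weak derivatives of order at most $n$ lie in $L^p(\Omega)$, with the usual norm. For such a function, the Taylor polynomial
$$T_xu(h)=\sum_{|\alpha|\le n}\partial^\alpha u(x)\,h^\alpha/\alpha!$$
is defined for almost every $x$. We regard it as an element of the $D$-dimensional algebra $\mathcal R$ of polynomials in $h$ modulo terms of degree greater than $n$.

The gradient of a Sobolev function vanishes almost everywhere on its zero set. By iteration, for $u,v\in\mathcal W^{n,1}(\Omega)$,
$$T_xu=T_xv\quad\text{for almost every }x\in\{u=v\}.\tag{2.1}$$

### 2.3. Auxiliary Neural Network Approximation Results

The first lemma is a variant of McShane's extension formula [9].

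**Lemma 2.1.** *Let $g:\Omega\to\mathbb R^r$ be Lipschitz. Suppose that $\Omega$ is a finite union of compact convex polytopes $P$, and that $u(x)=\Gamma_P(x,g(x))$ on each $P$, with $\Gamma_P$ CPWL. Then $u(x)=\Gamma(x,g(x))$ on $\Omega$ for a single CPWL function $\Gamma$. In particular, this holds if $u$ is PL in $g$ near every point.*

*Proof.* Subdividing segments shows that $u$ is Lipschitz. Thus $\Gamma_P(\cdot,g)-u$ is Lipschitz and vanishes on $P$. For large $\Lambda$ we may take
$$\Gamma(x,z)=\max_P\big(\Gamma_P(x,z)-\Lambda\operatorname{dist}_{\ell^\infty}(x,P)\big).$$
The last assertion follows by compactness. ∎

For example, a continuous piecewise quadratic function of $t\in\mathbb R$ is PL in $t^2$ near every point.

**Lemma 2.2** ([5, Theorem 3.1], after rescaling). *Let $\Omega\subset\mathbb R^d$ be a cube, $\nu\ge1$ an integer and $g\in C^\nu(\Omega)$. For $N\ge2$ and $L\ge1$, some $\sigma_1$-NN of width $CN$ and depth $CL$ approximates $g$ uniformly within $C\|g\|_{\mathcal W^{\nu,\infty}}(N^2L^2\log N)^{-\nu/d}$. Here $C=C(\nu,d,\Omega)$.*

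The next lemma uses the standard sawtooth and digit extraction constructions [10, 11].

**Lemma 2.3.** *Let $a,L\ge1$ and $N\ge2$ be integers, and put $X=N^{aL}$. Each of the following is computed exactly by a $\sigma_1$-NN of width $\mathcal O(N)$ and depth $\mathcal O(aL)$:*

1. *$\operatorname{dist}(t,\mathbb Z)$, for $|t|\le X$;*
2. *$\lfloor t\rfloor$, for $|t|\le X$ with $t-\lfloor t\rfloor\le1-\delta$, where $\delta>0$ is prescribed;*
3. *the product $it$, for integers $|i|\le X$ and all real $t$ in a prescribed bounded interval.*

*Proof.* For (1), iterate the identity
$$\operatorname{dist}(t,N^l\mathbb Z)=\operatorname{dist}\big(\operatorname{dist}(t,N^{l+1}\mathbb Z),N^l\mathbb Z\big).$$
Each step has $\mathcal O(N)$ breakpoints on the relevant interval.

For (2), add an integer to make $t$ nonnegative. If $0\le t<N^{l+1}$, its leading digit in base $N$ is $\sum_{e=1}^{N-1}\mathbf 1[t\ge eN^l]$. On the permitted inputs each indicator equals a ramp of width $\delta$, formed by two neurons. Subtract $N^l$ times the digit and repeat.

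For (3), the same procedure writes $i+X$ as a fixed linear combination of indicators $\iota\in\{0,1\}$, with $\mathcal O(N)$ indicators at each step. For $|t|\le\Lambda$ we have $\iota t=\operatorname{clip}(t,\Lambda\iota)$. Accumulate these products and subtract $Xt$. ∎

## 3. Proof of Our Main Results

### 3.1. Lower Bounds

With too few squared neurons, every network satisfies a fixed algebraic differential equation. Obstructions of this kind go back to Hilbert's thirteenth problem and to Ostrowski [12]. The split at half the degree in part (c) below is reminiscent of depth reduction for arithmetic circuits [13].

**Theorem 3.1.** *Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $E=\binom{d+m}{d}$. Suppose that at least one of the following holds:*
$$\text{(a) } k<d,\qquad \text{(b) } k<\sqrt{2D}-d-1,\qquad \text{(c) } k<\frac{D-E}{2E+n}.$$
*Then there is a nonzero polynomial $\Theta$ on $\mathcal R$ such that every $\mathcal W^{n,1}$-limit $f$ of functions in $\mathcal N_k$ satisfies $\Theta(T_xf)=0$ almost everywhere. In particular, almost every polynomial of degree at most $n$ fails to be such a limit.*

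*In cases (a) and (c), each of the $k$ neurons may have its own activation, provided that it agrees at every point with one of finitely many functions in $C^\infty(\mathbb R)$.*

*Proof.* Fix one smooth branch of the activation at every neuron. This gives finitely many smooth functions, and the network $\phi$ agrees with one of them at each point. By (2.1), if $\phi\in\mathcal W^{n,1}$, then $T_x\phi$ is almost everywhere the Taylor polynomial of a network whose ReLU neurons have become linear.

Order the other $k$ neurons by layer. Let $u_j\in\mathcal R$ be the Taylor polynomial of the input of the $j$-th one, with its constant term removed. The output of that neuron is an affine function of $u_j$ plus $\varrho_j(u_j)$, where $\varrho_j(u)=\sum_{e=2}^nc_{j,e}u^e$. By induction,
$$u_j=\ell_j+\sum_{i<j}a_{j,i}\,\varrho_i(u_i),\qquad T_x\phi=a_0+\ell_0+\sum_{i=1}^ka_i\,\varrho_i(u_i),\tag{3.1}$$
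where the $\ell_j$ are linear forms. For squared neurons we may take $\varrho_j(u)=u^2$.

(a) The quadratic part of $T_x\phi$ is $\sum_ia_ic_{i,2}\ell_i^2$, which has rank at most $k$. Take $\Theta$ to be its determinant.

(b) For squared neurons, (3.1) expresses $T_x\phi$ as a fixed polynomial function of
$$(k+1)d+1+\tfrac12k(k+1)\le\tfrac12(k+d+1)^2<D$$
parameters. Its $D$ coordinates are therefore algebraically dependent, which gives $\Theta$.

(c) Call the terms of degree greater than $m$ the *high part* of an element of $\mathcal R$. High parts form an ideal, and the product of two of them is zero because $2m+2>n$. Write $u_j=v_j+w_j$, where $w_j$ is the high part. Then
$$\varrho_j(u_j)=\varrho_j(v_j)+\varrho_j'(v_j)\,w_j.$$
Let $z_j$ be the high part of $\varrho_j(v_j)$. The high part of $\varrho_j(u_j)$ is $z_j+\varrho_j'(v_j)w_j$. Since $m\ge1$, (3.1) shows that $w_j$ is a linear combination of the high parts of $\varrho_i(u_i)$ with $i<j$.

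By induction, all these high parts lie in the ideal generated by $z_1,\dots,z_k$. Hence
$$T_x\phi=v_0+\sum_{j=1}^ky_jz_j,\qquad\deg v_0\le m,\quad\deg y_j\le n-m-1\le m.$$
The right side is a fixed polynomial function of the coefficients of the $v_j$, $y_j$ and $\varrho_j$. There are at most $(2k+1)E+kn<D$ such coefficients, so algebraic dependence again gives $\Theta$.

If $\phi_l\to f$ in $\mathcal W^{n,1}$, then $T_x\phi_l\to T_xf$ almost everywhere along a subsequence. Thus $\Theta(T_xf)=0$ almost everywhere. This excludes every polynomial with $\Theta(T_0f)\ne0$. ∎

### 3.2. Second-Order Approximation Using $d$ Squared Neurons

Consider the quadratic splines
$$S(x)=\sum_ic_i\,\sigma(w_i\cdot x-b_i)^2,\qquad w_i\in\mathbb Z^d\setminus\{0\},\quad b_i\in\mathbb Z,\quad c_i\in\mathbb Q,\tag{3.2}$$
where the sum is finite.

**Theorem 3.2.** *For every $S$ of the form (3.2), there is a constant $C(S)$ with the following property. For each $\theta>0$, some $\phi\in\mathcal N_d\cap\mathcal W^{2,\infty}([0,1]^d)$ satisfies*
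$$\|\phi-S\|_{\mathcal W^{1,\infty}}\le\theta,\qquad\|\phi-S\|_{\mathcal W^{2,\infty}}\le C(S),$$
*and $\nabla^2\phi=\nabla^2S$ outside a set of measure at most $\theta$.*

We first deduce Theorem 1.1, and prove Theorem 3.2 in Section 3.3.

*Proof of Theorem 1.1.* The lower bound is Theorem 3.1(a).

Polynomials are dense in $C^2([0,1]^d)$, and they are spanned by the powers $(w\cdot x)^e$ with $w\in\mathbb Z^d$. On a bounded interval, a univariate polynomial is a $\mathcal W^{2,\infty}$-limit of rational combinations of the functions $\sigma(t-b)^2$, $b\in\mathbb Q$. To see this, approximate its second derivative by a step function, and use three knots to the left of the interval to supply the quadratics. After clearing the denominators of the knots, we find that the splines (3.2) approximate every smooth function in $\mathcal W^{2,\infty}$.

Finally, for $p<\infty$, Theorem 3.2 gives $\|\phi-S\|_{\mathcal W^{2,p}}\le C_d(\theta+C(S)\theta^{1/p})$. Let $\theta\to0$. ∎

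The proof of Theorem 3.2 has three ingredients.

1. Only the number of squares needed *at the same point* matters.
2. The curvature of $S$ can be concentrated in thin slabs, at most $d$ of which meet.
3. The true Hessian can be restored on boxes that fill most of the cube. The transitions use an extra square only where one of the other $d$ is idle.

The first ingredient is the following lemma. The set $Z_a$ is where the square $u_a^2$ is needed.

**Lemma 3.3** (Sharing squared neurons). *Let $Z_1,\dots,Z_J\subset\Omega$ be compact, and put $Z_{J+1}=\Omega$. Let $u_a$ be defined on a neighborhood of $Z_a$ in $\Omega$. Assume that*

1. *for each $a\le J+1$ and $x\in Z_a$, the function $u_a$ is PL in $\{u_b^2:b<a,\ x\in Z_b\}$ near $x$;*
2. *every point belongs to at most $k$ of $Z_1,\dots,Z_J$.*

*Then $u_{J+1}\in\mathcal N_k$.*

*Proof.* By compactness, (2) also holds for sufficiently small neighborhoods of the $Z_a$. For $a=1,\dots,J$ in turn, we choose a CPWL function $\mu_a:\Omega\to[0,1]$ that is supported in this neighborhood and equals $1$ on an open set $V_a\supset Z_a$. We also require its support to lie in
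$$O_a=\big\{x: u_a\text{ is defined and PL in }\{u_b^2:b<a,\ x\in V_b\}\text{ near }x\big\}.$$
This is possible because $O_a$ is open and contains $Z_a$. Then $\sum_a\mu_a\le k$. By induction $u_a$ is continuous on $O_a$, so there is $\Lambda$ with $|u_a|\le\Lambda$ on $\operatorname{supp}\mu_a$ for all $a\le J$.

Put $\eta=1/(k+2)$ and $e_a=\eta+(1+\eta)\sum_{b\le a}\mu_b$. Then
$$0<e_0\le e_1\le\dots\le e_J<k+1.$$
The $j$-th squared neuron will serve $u_a$ when $j$ lies between $e_{a-1}$ and $e_a$. For $j=1,\dots,k$, define
$$\gamma_{a,j}=\min\Big\{1,\ \tfrac4\eta\,\sigma\big(\min\{j-e_{a-1},\,e_a-j\}\big)\Big\},\qquad U_j=\sum_{a=1}^J\operatorname{clip}(u_a,\Lambda\gamma_{a,j}),$$
where the $a$-th summand is zero outside $\operatorname{supp}\mu_a$. The $\gamma_{a,j}$ are CPWL in $x$. For fixed $j$ and $x$, at most one of them is positive.

If $x\in V_b$, the interval $[e_{b-1}(x),e_b(x)]$ has length $1+\eta$. It therefore contains an integer $i\in\{1,\dots,k\}$ at distance at least $\eta/2$ from both ends. For this $i$,
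$$i<e_b(x)\qquad\text{and}\qquad U_i=u_b\ \text{ near }x.\tag{3.3}$$

Now let $x\in\operatorname{supp}\gamma_{a,j}$. Then $x\in O_a$ and $e_{a-1}(x)\le j$. By (3.3), every $u_b$ with $b<a$ and $x\in V_b$ coincides near $x$ with some $U_i$, where $i<j$. It follows that $U_j$ is PL in $U_1^2,\dots,U_{j-1}^2$ near every point. Likewise, $u_{J+1}$ is PL in $U_1^2,\dots,U_k^2$ near every point.

Successive applications of Lemma 2.1 give CPWL functions $\Gamma_j$ and $\Gamma$ such that
$$U_j=\Gamma_j(x,U_1^2,\dots,U_{j-1}^2),\qquad u_{J+1}=\Gamma(x,U_1^2,\dots,U_k^2).$$
This is a network with $k$ squared neurons. ∎

### 3.3. Proof of Theorem 3.2

The constants $C,C_0,q,A,\Lambda,\varepsilon,\delta$ in this proof depend only on $S$. The constant $\delta\in(0,\frac1{8d})$ is chosen last.

**Step 1: slabs in general position.** The hyperplanes $w_i\cdot x=b_i$ cut $(0,1)^d$ into finitely many open cells. On each cell $P$, diagonalization over $\mathbb Q$ gives
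$$S(x)=\sum_{j=1}^d\lambda_j(v_j\cdot x)^2+\text{a rational affine function},$$
where $\lambda_j\in\mathbb Q$ and $v_1,\dots,v_d\in\mathbb Z^d$ are linearly independent. These data depend on $P$. For offsets $\beta_i\in\mathbb Q$, define the periodic families of slabs
$$\Sigma_i=\{y:\operatorname{dist}(w_i\cdot y,\beta_i+\mathbb Z)\le\delta\},\qquad\Sigma'_j=\{y:\operatorname{dist}(v_j\cdot y,\mathbb Z)\le\delta\}.$$
We choose the offsets so that the following holds for all small $\delta$.

> **(G)** For each cell, those sets among the $\Sigma_i$ and $\Sigma_j'$ that contain a given point have linearly independent normals. In particular, there are at most $d$ of them.

For each linearly dependent subfamily of normals, fix a nontrivial integer relation $\sum n_iw_i+\sum n_j'v_j=0$. Some $n_i$ is nonzero, since the $v_j$ are independent. There are finitely many such relations, so we can choose rational offsets with $\sum n_i\beta_i\notin\mathbb Z$ for all of them. A common point of the subfamily would force $\operatorname{dist}(\sum n_i\beta_i,\mathbb Z)\le C\delta$. This proves (G).

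**Step 2: boxes and rescaling.** In each cell choose finitely many disjoint closed boxes in the coordinates $v_j\cdot x$, with rational endpoints. We do this so that all the boxes together have measure greater than $1-\theta/2$.

Let $M$ be a large multiple of the denominators of the endpoints. We work on $[0,M]^d$, with $y=Mx$ and $S_M(y)=M^2S(y/M)$. For a given box put $t_j=v_j\cdot y$. The rescaled box is $\{t_j\in I_j\text{ for all }j\}$, where the intervals $I_j$ have integer endpoints. Put
$$\rho_j=\operatorname{dist}(t_j,I_j),\qquad\rho=\max_j\rho_j.$$
For large $M$, the enlarged boxes $\{\rho\le3\}$ are pairwise disjoint and lie in their rescaled cells. On each of them $S_M=a(y)+\sum_j\lambda_jt_j^2$, where $a$ is affine. The coefficients of $a$ have a common denominator independent of $M$.

Let $\tau_i$ be the piecewise linear interpolant of $\sigma^2$ at $\beta_i+\mathbb Z$, and let $\tau$ be that of $t^2$ at $\mathbb Z$. Define $G^0$ on the whole cube, and $H^0$ on each enlarged box, by
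$$G^0=\sum_ic_i\,\tau_i(w_i\cdot y-Mb_i),\qquad H^0=a+\sum_j\lambda_j\tau(t_j).$$
Both differ from $S_M$ by at most $C$ in $\mathcal W^{1,\infty}$. On each enlarged box also define
$$z^0=A+H^0-G^0-\Lambda\sum_j\sigma(\rho_j-1),$$
$$\zeta^0=\Lambda\Big(\tfrac14-\sum_j\rho_j\Big)+\sum_j\mathbf 1_{I_j}(t_j)\,\lambda_j\big(t_j^2-\tau(t_j)\big),$$
where $\Lambda$ is a positive integer. The function $\zeta^0$ is continuous because the endpoints of $I_j$ are integers. Let $C_0$ bound $|H^0-G^0|$ and the absolute value of the last sum.

Call a point a *vertex* if it lies on $d$ central hyperplanes of the slabs with independent normals. By Cramer's rule, the coordinates of all vertices have a common denominator depending only on $S$. So do the coefficients of the affine pieces of $z^0-A$. Hence there is a positive integer $q$ such that $z^0-A\in q^{-1}\mathbb Z$ at every vertex of an enlarged box. This $q$ is independent of $M$, of $\Lambda$ and of the boxes. Choose
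$$A\in\tfrac1{2q}+\mathbb Z,\qquad A>C_0+2,\qquad\Lambda\ge8(A+C_0+2),\qquad\varepsilon=\tfrac1{4q}.$$
Then $|z^0|\ge2\varepsilon$ at all these vertices.

**Step 3: rounding the kinks.** Each of $G^0,z^0,\zeta^0$ is a sum of an affine function and univariate profiles in the variables $w_i\cdot y$ and $t_j$. The profiles are continuous and piecewise quadratic. Their breakpoints lie in $\beta_i+\mathbb Z$ and $\mathbb Z$ respectively, and their slope jumps are bounded by $C$.

Wherever the slope of a profile jumps by $c$ at $t_*$, add the function
$$\frac{c}{4\delta}\,\sigma(\delta-|t-t_*|)^2.$$
This operation is linear in the profile. It produces a $C^1$ piecewise quadratic function, and changes values by at most $C\delta$ and slopes by at most $C$, with $C$ independent of $\delta$. Denote the results by $G,z,\zeta$.

For small $\delta$ we have $|z-z^0|\le1$ and $|\zeta-\zeta^0|\le1$. Consequently,
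$$z>1\ \text{ if }\rho\le1,\qquad z<-1\ \text{ if }2\le\rho\le3,\tag{3.4}$$
$$\zeta>1\ \text{ if }\textstyle\sum_j\rho_j\le\frac18,\qquad\zeta<-1\ \text{ if }\sum_j\rho_j\ge\frac38.\tag{3.5}$$

By (G), a point with $\rho\le2$ that lies in $d$ of the slab families is within $C\delta$ of a vertex. The Lipschitz constant of $z^0$ on the enlarged box is at most $C$. Decreasing $\delta$ once more, we obtain
$$|z|>\varepsilon\quad\text{at every point with }\rho\le2\text{ that lies in }d\text{ slab families}.\tag{3.6}$$

Let $r_\varepsilon(t)=\sigma(t)+\frac1{4\varepsilon}\sigma(\varepsilon-|t|)^2$ be the rounded ReLU function. Define
$$\Phi=G+r_\varepsilon(z)+r_\varepsilon(\zeta)\ \text{ on each enlarged box},\qquad\Phi=G\ \text{ elsewhere}.$$
The added terms vanish for $\rho\ge2$, so $\Phi$ is $C^1$. Now that $\delta$ is fixed, the functions $G-S_M$, $z$ and $\zeta$ are bounded in $\mathcal W^{2,\infty}$ on their domains by a constant depending only on $S$. Hence
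$$\|\Phi-S_M\|_{\mathcal W^{2,\infty}([0,M]^d)}\le C(S).\tag{3.7}$$

On $\{\rho<1\}$ we have $r_\varepsilon(z)=z$, and the profiles in $w_i\cdot y$ cancel in $G+z$. On the box itself we also have $r_\varepsilon(\zeta)=\zeta$. By linearity of the rounding,
$$\Phi=S_M+A+\Lambda/4\tag{3.8}$$
at all points of the box where every $t_j$ is farther than $\delta$ from the endpoints of $I_j$.

**Step 4: counting the squares.** We apply Lemma 3.3 on $[0,M]^d$ to the following functions, in the order listed, with $\Phi$ last. The last three rows are repeated for every box.

| Function $u_a$ | Set $Z_a$ |
|---|---|
| $w_i\cdot y$ | $\Sigma_i$ with all the sets $\{\rho<1\}$ removed |
| $t_j$ | $(\Sigma_j'\cap\{\rho\le2\})\cup\{\rho_j\le\delta,\ \rho\le\frac12\}$ |
| $z$ | $\{\rho\le2,\ -\varepsilon\le z\le\varepsilon\}$ |
| $\zeta$ | $\{\rho\le2,\ -\varepsilon\le\zeta\le\varepsilon\}$ |

Recall that a piecewise quadratic profile is locally PL in the square of its argument, and needs no square where it is locally affine. We check both hypotheses of the lemma in three regions.

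*Outside all the sets $\{\rho\le2\}$.* Here $\Phi=G$ locally, so $\Phi$ is PL in the squares $(w_i\cdot y)^2$ with $y\in\Sigma_i$. There are at most $d$ of these by (G).

*Where $1\le\rho\le2$.* Here $\Phi=G+r_\varepsilon(z)$ locally. Both $G$ and $z$ are PL in the squares of the slab variables whose families contain the point. The square $z^2$ is needed only if $|z|\le\varepsilon$, and then (3.6) shows that at most $d-1$ slab families contain the point. Thus the point lies in at most $d$ of the listed sets.

*Where $\rho<1$.* By (3.4), only the sets of $t_1,\dots,t_d$ and $\zeta$ can contain the point. The function $G+z$ is PL in those $t_j^2$ with $y\in\Sigma_j'$. By (3.5), $r_\varepsilon(\zeta)$ vanishes locally unless $\sum_j\rho_j<\frac38$. In that case $\rho<\frac12$, and $\zeta$ is PL in those $t_j^2$ with $\rho_j\le\delta$.

In this last region, the square $\zeta^2$ is needed only if $|\zeta|\le\varepsilon$. Then (3.5) gives an index $j$ with $\frac1{8d}<\rho_j<\frac38$. Since $\delta<\frac1{8d}$, this $t_j$ is farther than $\delta$ from $I_j\cup\mathbb Z$. The point is therefore outside the set of $t_j$, and again lies in at most $d$ of the listed sets.

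Lemma 3.3 gives $\Phi\in\mathcal N_d$. Put $\phi(x)=M^{-2}\Phi(Mx)$. By (3.7),
$$\|\phi-S\|_{\mathcal W^{2,\infty}}\le C(S),\qquad\|\phi-S\|_{\mathcal W^{1,\infty}}\le C(S)/M.$$
By (3.8), the Hessians agree on the chosen boxes, apart from boundary layers whose measure tends to zero as $M\to\infty$. Taking $M$ large proves the theorem. ∎

### 3.4. Higher-Order Approximation

Put $m=\lfloor n/2\rfloor$ and $r=\lceil n/2\rceil$.

**Theorem 3.4.** *The conclusion of Theorem 1.3 holds with either of the following values of $k$:*
$$\text{(a)}\quad k=2\tbinom{d+r}{d}+2\tbinom{d+m}{d}-2d-4,$$
$$\text{(b)}\quad k=2\Pi+2(d+1)(|\mathcal B|+1)+(d+1)^2\lceil\log_2(n+1)\rceil.$$
*In (b), $\mathcal A$ and $\mathcal B$ are finite sets of multi-indices, chosen in terms of $d$ and $n$, such that $\mathcal A+\mathcal B$ contains every $\alpha$ with $|\alpha|\le n$. The number $\Pi$ is a number of multiplications sufficient to form all monomials with exponents in $\mathcal A\cup\mathcal B$.*

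*Proof of Theorems 1.2 and 1.3.* For fixed $n$, the bound in Theorem 3.1(c) is asymptotic to $\frac{m!}{2\,n!}d^{\,r}$. For fixed $d$, the bound in Theorem 3.1(b) is asymptotic to $\sqrt{2/d!}\;n^{d/2}$. Together with $\kappa_p\ge d$, these give all the lower bounds.

The first upper bound follows from Theorem 3.4(a). For the second, use (b) with
$$b=\lceil\sqrt{n+1}\,\rceil,\qquad\mathcal A=\{0,\dots,b-1\}^d,\qquad\mathcal B=b\mathcal A.$$
Each required monomial of degree at least two is a product of two required monomials of lower degree, so $\Pi\le2b^d$.

For the third, we give a short version of a splitting of the kind used in [7]. Encode $\alpha$ by the word consisting of $\alpha_1$ stars, a bar, and so on up to $\alpha_d$ stars and a bar, followed by $n-|\alpha|$ stars. Cutting this word gives $\alpha=\alpha'+\alpha''$, where the prefix determines $\alpha'$ and the suffix determines $\alpha''$.

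Say that a cut has type $(l,j)$ if its prefix has length $l$ and contains $j$ bars. A type admits $\binom lj$ prefixes and at most $D/\binom lj$ suffixes. As the cut moves from left to right, $\binom lj$ grows from $1$ to $D$, by a factor of at most $n+d$ at each step. Cut at the first position where it is at least $\sqrt D$.

There are at most $(n+1)(d+1)\le(n+d)^2$ types. The resulting sets of exponents $\alpha'$ and $\alpha''$ therefore satisfy
$$|\mathcal A|\le(n+d)^3\sqrt D,\qquad|\mathcal B|\le(n+d)^2\sqrt D.$$
With $\Pi\le n(|\mathcal A|+|\mathcal B|)$, part (b) gives $k\le6(n+d)^4\sqrt D$. ∎

For the rest of Section 3, constants depend only on $s$ and $d$. We call a $\sigma_1$-NN *admissible* if it has width $\mathcal O(N)$ and depth $\mathcal O(L)$. Put
$$K=\lceil(N^2L^2\log N)^{1/d}\rceil,\qquad M=K^s.$$
Since $2\le K\le N^{6L}$, Lemma 2.3 gives admissible networks for all numbers bounded by a fixed power of $K$.

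The plan is to replace $f$ by a nearby smooth function that a ReLU network can evaluate very accurately, and then to use polynomials of degree only $n$ on the much finer grid of spacing $1/M$. Their coefficients are quantized, so multiplying by them requires no squared neuron.

We need two lemmas. The first combines box splines [14] with polar forms [15].

**Lemma 3.5.** *There is a compactly supported $B\in\mathcal W^{n,\infty}(\mathbb R^d)$ with integral one such that*
$$\sum_{i\in\mathbb Z^d}P(i)B(t-i)=\int P(t-y)B(y)\,dy\tag{3.9}$$
*for every polynomial $P$ of degree at most $n$. Moreover,*
$$B(t)=\sum_{|\gamma|\le m}t^\gamma b_\gamma(t),$$
*where each $b_\gamma$ is continuous, is supported in $\operatorname{supp}B$, and is a polynomial of degree at most $r$ on every cell of a finite hyperplane arrangement.*

*Proof.* Let $\xi_l=(1,l,\dots,l^{d-1})$ for $l=1,\dots,n+d$. Let $B$ be the density of $\sum_lU_l\xi_l$, where the $U_l$ are independent and uniform on $[0,1]$. Any $d$ of the $\xi_l$ are linearly independent. A box spline with $n+d$ such directions has compact support, is of class $C^{n-1}$, and is piecewise polynomial of degree at most $n$ on a finite hyperplane arrangement [14, Chapter I].

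Its Fourier transform is $\prod_l(1-e^{-\mathrm i\xi_l\cdot\omega})/(\mathrm i\xi_l\cdot\omega)$. At every nonzero $\omega\in2\pi\mathbb Z^d$, at least $n+1$ factors vanish. Thus, for $|\alpha|\le n$, the periodic function $\sum_i(t-i)^\alpha B(t-i)$ has no nonconstant Fourier modes and equals $\int y^\alpha B(y)\,dy$. Expanding $P$ about $t$ gives (3.9).

Define the $b_\gamma$ by the following identity of polynomials in $y$:
$$\sum_{|\gamma|\le m}y^\gamma b_\gamma(t)=\sum_{j=0}^m\binom mj\frac{(n-j)!}{n!}\,\nabla^jB(t)[y-t,\dots,y-t].$$
They are continuous because $m\le n-1$, and setting $y=t$ gives $B(t)$. If $B$ is replaced by $\ell^n$ with $\ell$ affine, the right side becomes $\ell(t)^{n-m}\ell(y)^m$. Such powers span the polynomials of degree at most $n$. Hence $b_\gamma$ has degree at most $n-m=r$ on each cell. ∎

Fix a multiple $R$ of $d+1$ such that $R\ge\max\{8(d+1),s+2\}$ and $\operatorname{supp}B\subset(-R/4,R/4)^d$.

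**Lemma 3.6.** *For $f$ as in Theorem 1.3, there is $F\in C^\infty(\mathbb R^d)$ with $\|F\|_{\mathcal W^{n+1,\infty}}\le C$ and*
$$\|f-F\|_{\mathcal W^{j,\infty}([0,1]^d)}\le CK^{j-s},\qquad0\le j\le n.$$
*There is also an admissible network that maps each $i\in\mathbb Z^d\cap[-R,M+R]^d$ to numbers $c_{i,\alpha}\in M^{-n-1}\mathbb Z$, $|\alpha|\le n$, satisfying*
$$\big|c_{i,\alpha}-\partial^\alpha F(i/M)/\alpha!\big|\le2M^{-n-1}.$$

*Proof.* Extend $f$ to $\mathbb R^d$ with $C^s$ norm at most $C$. By Lemma 2.2, some admissible $g$ approximates $f$ within $CK^{-s}$ on $[-3R,3R]^d$. For $l\in\mathbb Z^d$, put $y_l=K^{-s}\lfloor K^sg(l/K)\rfloor$ if $l/K$ lies in this cube, and $y_l=f(l/K)$ otherwise.

Let $\omega$ be a smooth function supported in $[-1,1]$ whose integer translates sum to one. Let $L_0,\dots,L_{s-1}$ be the Lagrange basis at $0,\dots,s-1$. Define
$$\psi(t)=\sum_{a=0}^{s-1}(\omega L_a)(t+a),\qquad\Psi(t)=\prod_{j=1}^d\psi(t_j),\qquad F(x)=\sum_ly_l\Psi(Kx-l).$$
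Lagrange interpolation gives $\sum_lP(l)\Psi(t-l)=P(t)$ whenever $\deg P<s$. Subtract the Taylor polynomial of $f$ of degree $s-1$ at a given point. The coefficients that contribute near that point then become $\mathcal O(K^{-s})$, so
$$|\partial^\alpha(F-f)|\le CK^{|\alpha|-s},\qquad|\alpha|\le s.$$
This proves both estimates, since $n+1\le s$.

At $x=i/M$, only the indices $l=\lfloor Kx\rfloor+e$ with $\|e\|_\infty\le s+1$ contribute. These indices and the integers $K^sy_l$ are computed exactly from $g$ and Lemma 2.3(2). Indeed, only finitely many inputs occur, so $\delta$ can be chosen small enough for all of them.

Lemma 2.2, applied with large $\nu$, approximates $\partial^\alpha\Psi$ within any fixed negative power of $K$ by an admissible network. Multiply by $y_l$ using Lemma 2.3(3), and sum. This gives $\partial^\alpha F(i/M)/\alpha!$ within $M^{-n-1}$. A final application of Lemma 2.3(2) rounds the result to $M^{-n-1}\mathbb Z$. ∎

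### 3.5. Proof of Theorem 3.4

By Lemma 3.6, it suffices to construct $\phi$ with
$$\|\phi-F\|_{\mathcal W^{n,\infty}([0,1]^d)}\le C/M.\tag{3.10}$$

Write $t=Mx$. For $e\in\{0,\dots,R-1\}^d$, let $i_e(t)$ be a nearest point of $e+R\mathbb Z^d$. Put
$$\tau_{e,j}=\operatorname{dist}(t_j,e_j+R\mathbb Z),\qquad\tau_e=\max_j\tau_{e,j}.$$
By Lemma 2.3, admissible networks compute $\tau_{e,j}$ everywhere on $[0,M]^d$, and compute $i_e$ wherever $\tau_e\le R/2-1$.

**Part (a).** Define
$$\phi(x)=\sum_ic_{i,0}\,B(Mx-i).$$
Fix $x_0\in[0,1]^d$, and let $P$ be the Taylor polynomial of $F$ of degree $n$ at $x_0$. By (3.9),
$$\phi(x)=\int P(x-y/M)B(y)\,dy+\sum_i\big(c_{i,0}-P(i/M)\big)B(Mx-i).$$
At $x_0$, the derivatives of order at most $n$ of the integral differ from those of $F$ by $\mathcal O(1/M)$. In the sum, boundedly many terms contribute near $x_0$, and their coefficients are $\mathcal O(M^{-n-1})$. This proves (3.10).

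By Lemma 3.5, $\phi=\sum_{|\beta|\le m}t^\beta q_\beta(t)$, where
$$q_\beta(t)=\sum_i\ \sum_{\gamma\ge\beta,\ |\gamma|\le m}\binom\gamma\beta\,c_{i,0}\,(-i)^{\gamma-\beta}\,b_\gamma(t-i).\tag{3.11}$$
First form all monomials $t^\alpha$ with $2\le|\alpha|\le r$, using $\binom{d+r}{d}-d-1$ products. We claim that an admissible network computes every $q_\beta$ exactly from $t$ and these monomials.

Split (3.11) according to the residue $e$ of $i$ modulo $R$. In each class only $i=i_e(t)$ can contribute, and it does so only when $\tau_e<R/4$. Suppose that $\tau_e\le R/3$, so that $i$ and $c_{i,0}$ are computed correctly.

The monomials $(t-i)^\alpha$, $|\alpha|\le r$, are combinations of the $t^\alpha$ with integer coefficients that are polynomials in $i$. Lemma 2.3(3) computes them exactly. By Lemma 2.1 on $[-R,R]^d$, the value $b_\gamma(t-i)$ is a fixed CPWL function of these monomials. Further applications of Lemma 2.3(3) give the contribution $v$ of the class $e$. All integers involved are bounded by a fixed power of $K$.

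Now replace $v$ by $\operatorname{clip}(v,\Lambda\sigma(R/3-\tau_e))$, with $\Lambda$ large. This preserves the correct value when $\tau_e\le R/3$, and gives the correct value zero otherwise. Summing over the $R^d$ classes proves the claim.

Finally, $\binom{d+m}{d}-1$ products $t^\beta q_\beta$ give $\phi$. Each product costs two squared neurons, which yields the count in (a).

**Part (b).** We use $d+1$ diagonally shifted grids, as in the coverings of Kolmogorov and Ostrand [16]. Let $J=2^{\lceil\log_2(n+1)\rceil}$. For $l=0,\dots,d$, put $e(l)=\frac{lR}{d+1}(1,\dots,1)$ and
$$v_{l,j}=\sigma\big(\tau_{e(l),j}-R/2+3\big),\qquad\eta_l=\sigma\Big(1-\sum_{j=1}^dv_{l,j}^{\,J}\Big)^{J}.$$
Repeated squaring computes all the $\eta_l$ with $(d+1)^2\log_2J$ squared neurons. Each $\eta_l$ vanishes where $\tau_{e(l)}\ge R/2-2$, which covers the kinks of $v_{l,j}^J$. It is therefore a fixed periodic $C^n$ function of $t$.

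The shifts are at least $8$ apart modulo $R$. For each $j$, at most one $v_{l,j}$ is therefore positive. Since there are $d+1$ grids, at every point some $\eta_l$ equals one. Thus the functions
$$\chi_l=\eta_l\prod_{l'<l}(1-\eta_{l'})$$
form a $C^n$ partition of unity.

With $i=i_{e(l)}(t)$, put $P_l=\sum_{|\alpha|\le n}c_{i,\alpha}(x-i/M)^\alpha$, and define $\phi=\sum_l\chi_lP_l$. On $\operatorname{supp}\chi_l$, the index $i$ is locally constant and
$$|\partial_x^\alpha(P_l-F)|\le CM^{|\alpha|-n-1},\qquad|\partial_x^\alpha\chi_l|\le CM^{|\alpha|},\qquad|\alpha|\le n.$$
The Leibniz rule gives (3.10).

To realize $\phi$, form the monomials in $t$ with exponents in $\mathcal A\cup\mathcal B$, using $\Pi$ products. Write
$$P_l=\sum_{\beta\in\mathcal B}t^\beta q_{l,\beta},$$
where $q_{l,\beta}$ is a combination of the $t^\alpha$, $\alpha\in\mathcal A$, with coefficients in $M^{-2n-1}\mathbb Z$. By Lemmas 3.6 and 2.3(3), an admissible network computes $q_{l,\beta}$ exactly from these monomials and $t$ wherever $\tau_{e(l)}\le R/2-1$. Its values elsewhere do not matter, since $\eta_l=0$ there.

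All the $P_l$ together require at most $(d+1)|\mathcal B|$ further products. Finally, the recursion
$$\phi_{d+1}=0,\qquad\phi_l=\phi_{l+1}+\eta_l(P_l-\phi_{l+1})$$
gives $\phi=\phi_0$ with $d+1$ products. This yields the count in (b).

Both constructions consist of boundedly many admissible networks and squared neurons. They therefore have width $\mathcal O(N)$ and depth $\mathcal O(L)$. ∎

## 4. Conclusions

The number of squared neurons needed for simultaneous approximation is governed by the dimension and by the order of the norm. It does not grow with the accuracy or with the smoothness of the target. It is exactly $d$ in $\mathcal W^{2,p}$ for $p<\infty$, and has order $d^{\lceil n/2\rceil}$ for every fixed $n\ge2$.

Several points remain open. For $p=\infty$ we have proved only $d\le\kappa_\infty(d,2)\le2d$. Our construction with exactly $d$ squared neurons carries no bound on the network size, whereas Theorem 3.4(a) attains the rate of Theorem 1.3 with $2d$. The leading constants for $n\ge3$ are not determined. Finally, our networks use large weights and exact cancellation of kinks, and we make no claim that training can find them.
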